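# How Much Can Data Mixing Accelerate One-Pass SGD? A Sharp Law for Generic Power-Law Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When training and validation losses coincide, the uniform mixture solves the bi-level data mixture problem. This observation, made alongside TANDEM, concerns fully trained models. It leaves open how much sooner another mixture can reach a given loss. We answer this for one-pass SGD with bounded step sizes on power-law least squares, in the regime where gradient noise is not the bottleneck and uniform mixing needs $\Theta(\varepsilon^{-1/a})$ steps, $0<a<1$, to reach excess loss $\varepsilon$. The $M$ domains have bounded data and bounded kurtosis, but may have non-commuting covariances and conflicting optima. The shared target has random signs, and the mixture may change at every step with full knowledge of it. For eigenvalues of order $i^{-\kappa}$, we prove that the largest possible speedup over uniform mixing is
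$$\exp\Big((1+o(1))\sqrt{(\kappa-1)\,\log M\,\log(1/\varepsilon)}\Big)$$
as $M\to\infty$ with $M=\varepsilon^{-o(1)}$. For fixed $M$ and almost every target, no mixing policy improves the scaling exponent. A static mixture gains at most $O(M\log^\kappa(1/\varepsilon))$, so reaching the limit requires a schedule.

## 1 Introduction

Language models are trained on mixtures of domains, and many methods search for good proportions [1–4]. Yet when data is abundant, none of them reliably beats uniform mixing [4]. Wang et al. [1] explain this through the bi-level formulation behind TANDEM. In single-epoch training there is no generalization gap, and their Proposition 1 shows that the uniform mixture is then optimal. They therefore recommend studying mixtures in data-restricted settings instead.

That proposition compares exact minimizers, which single-epoch training never reaches. A follow-up [5] concludes that without a gap, curation can only *accelerate* training. The size of this acceleration is what matters for pretraining. If a schedule of mixtures could steepen the learning curve, its savings would grow polynomially with the budget, although its endpoint is unchanged.

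We determine the size of the acceleration in power-law least squares, the standard model for scaling laws. One might expect the answer to be $M$, because no domain can be sampled more than $M$ times as often as under uniform mixing. This is false. Conflicting domains exert a force that does not vanish at the optimum, and switching between non-commuting domains can route that force into slowly learned directions. For a generic target, we show that this gives much more than a factor $M$, but less than any power of the budget.

Our contributions, all under Assumptions 1–3 below, are as follows.

- **A speed limit.** For all but an exponentially small fraction of sign patterns of the target, we bound the speedup of every mixing policy, including adaptive policies that know the target. For fixed $M$, the scaling exponent of uniform mixing is optimal for almost every target.
- **A matching construction.** For each sufficiently large $M$, we give one instance on which a schedule attains the limit for every sign pattern. The leading constant of the log-speedup matches as $M\to\infty$ with $M=\varepsilon^{-o(1)}$.
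- **A separation.** On generic targets, two-stage methods, which train the final model on one mixture, gain at most $O(M\log^\kappa(1/\varepsilon))$. Schedules can beat all of them by a factor $\exp(\Omega(\sqrt{\log(1/\varepsilon)}))$ with a constant number of domains.

## 2 Methodology

We first give data mixture optimization (DMO) a finite training budget. We then state the limit, the construction and the comparison with two-stage methods. The proofs are in Appendices A–D.

### 2.1 Problem Formulation

Domain $m\in\{1,\dots,M\}$ is a law $\mathcal D_m$ of a pair $(x,\xi)\in\ell^2\times\mathbb R$. The label is $y=\langle\theta,x\rangle+\xi$ and the loss is $\mathcal L^m(w)=\frac12\mathbb E_m(\langle w,x\rangle-y)^2$. As in the zero-gap setting of [1], the validation loss is $\sum_m\mathcal L^m$. Write
$$\mathcal D=\tfrac1M\textstyle\sum_m\mathcal D_m,\qquad H_m=\mathbb E_m[xx^\top],\qquad H=\mathbb E_{\mathcal D}[xx^\top].$$

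**Assumption 1 (Power laws and a generic target).** For some $\kappa>1$ and $0<a<1$,
$$H=\operatorname{diag}(\lambda_i),\qquad \lambda_i\asymp i^{-\kappa},\qquad \lambda_i\theta_i^2\asymp i^{-1-a\kappa}.$$
An *instance* consists of the laws $\mathcal D_m$ and the magnitudes $|\theta_i|$. The signs of the $\theta_i$ are independent and uniform.

**Assumption 2 (Bounded data).** Almost surely $\|x\|\le1$ and $|\xi|\le1$, and $\mathbb E_{\mathcal D}[\xi x]=0$. For all $m$ and $v$, $\mathbb E_m\langle v,x\rangle^4\le C(\mathbb E_m\langle v,x\rangle^2)^2$.

The series $\langle\theta,x\rangle$ converges in $L^2(\mathcal D)$. The excess validation loss is proportional to
$$\mathcal E(w)=\|w-\theta\|_H^2=\textstyle\sum_i\lambda_i(w_i-\theta_i)^2 .$$
The $H_m$ need not commute. The vectors $\mathbb E_m[\xi x]$ need not vanish, so the domains may have different optimal predictors.

**Policies.** Training starts at $w_0=0$. Before step $s$, a policy chooses a mixture $\alpha_s$ in the simplex and a step size $\eta_s\in[0,1]$. Then $n$ fresh independent examples are drawn from $\sum_m\alpha_{s,m}\mathcal D_m$, and
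$$w_{s+1}=w_s-\frac{\eta_s}{n}\sum_{k=1}^n(\langle w_s,x_k\rangle-y_k)\,x_k. \tag{1}$$
The value $n=\infty$ means exact gradients. The policy may know the instance, the target and the whole past, and its own computation is free. It outputs a convex combination $\hat w$ of the iterates, which it may choose in hindsight.

For a given $\theta$, let $T_{\rm online}(\varepsilon)$ be the fewest steps in which some policy achieves $\mathcal E(\hat w)\le\varepsilon$ with probability at least $1/2$. Define $T_{\rm static}$ in the same way for policies that fix one mixture before training. Define $T_{\rm unif}$ for the uniform mixture, with step sizes and averaging weights fixed in advance.

**Assumption 3 (Noise is not the bottleneck).** For a fixed $\chi>0$, the batch size satisfies $\varepsilon^{(1-1/\kappa)/a}/n\le\varepsilon^{1+\chi}$.

This holds for exact gradients. If $a<1-1/\kappa$, it holds for every batch size, including $n=1$.

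Throughout, $\Lambda=\log(1/\varepsilon)$ and $\varepsilon$ is sufficiently small. This threshold and all constants depend only on $a,\kappa,\chi$ and the constants in Assumptions 1–2. They never depend on $M$.

**Proposition 1.** Under Assumptions 1–3, $T_{\rm unif}(\varepsilon)\asymp\varepsilon^{-1/a}$ for every sign pattern.

This rate is standard (see, e.g., [15]). We include a proof for our setting.

### 2.2 A Speed Limit for Data Mixing

**Theorem 1.** Let Assumptions 1–3 hold and let $2\le M\le\varepsilon^{-c}$, for a small constant $c>0$. With probability at least $1-\exp(-c\,\varepsilon^{-1/(a\kappa)})$ over the signs of $\theta$,
$$\frac{T_{\rm unif}(\varepsilon)}{T_{\rm online}(\varepsilon)}\le C\,(M\Lambda)^{3\kappa}\exp\sqrt{(\kappa-1)\,\Lambda\log M}.$$
In particular, for a fixed instance and almost every target, $T_{\rm online}(\varepsilon)=\varepsilon^{-1/a+o(1)}$.

The exceptional targets do not depend on the policy. The theorem therefore covers every rule for setting domain weights in (1), however it is computed.

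The proof uses a periodically synchronized twin, the device of TANDEM, as a tool of analysis. We split parameter space into blocks such that every $H_m$ couples only neighboring blocks. A twin follows the training run and is synchronized with it block by block: often in the small, fast blocks, and rarely in the large, slow ones. The twin tracks the run closely, yet has a short description. So every run stays near one of a small number of low-dimensional subspaces, and a generic target is far from all of them.

### 2.3 A Relay of Domains Attains the Limit

**Theorem 2.** For every $M\ge M_0$, where $M_0$ is a constant, there is an instance satisfying Assumptions 1–2, with constants depending only on $\kappa$, that has the following property. If $M\le\varepsilon^{-c}$ and Assumption 3 holds, then for every sign pattern
$$\log\frac{T_{\rm unif}(\varepsilon)}{T_{\rm online}(\varepsilon)}\ge\Big(1-\frac{C}{\log M}\Big)\sqrt{(\kappa-1)\,\Lambda\log M}-C\log M .$$
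The policy depends on $\theta$ but not on the samples. It uses step size $1$ and at most two domains per step.

The coordinates of this instance form a tree of degree about $M$. A conflict between domains supplies a force at the root, and other domains pass it from parents to chosen children.

The construction explains the form of the law. Each level learns about $M^\kappa$ times more slowly than the previous one, but has only about $M$ branches to serve. Serving each branch just once saves a factor $M^{\kappa-1}$ in time. Doing so on the last $h$ levels saves $M^{(\kappa-1)h}$, and weakens the force by about $M^{-(\kappa-1)h^2/2}$. The force must stay above $\sqrt\varepsilon$, which determines $h$.

Theorems 1 and 2 together give the law.

**Corollary 1.** Under Assumptions 1–3, let $M\to\infty$ with $\log M=o(\Lambda)$. The speedup on a generic target is at most
$$\exp\Big((1+o(1))\sqrt{(\kappa-1)\,\Lambda\log M}\Big)$$
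on every instance, and the instances of Theorem 2 attain this value.

### 2.4 Mixing Beyond Two-Stage DMO

DoReMi, DoGE and TANDEM learn a mixture with a proxy and then hold it fixed while training the final model. Such methods face a much lower limit.

**Theorem 3.** Under the hypotheses of Theorem 1, and with the same probability,
$$T_{\rm unif}(\varepsilon)/T_{\rm static}(\varepsilon)\le C\,M\Lambda^{\kappa}.$$

Take the instance of Theorem 2 with $M$ a large constant. For almost every target, $T_{\rm static}/T_{\rm online}\ge\exp(c\sqrt\Lambda)$ for all small $\varepsilon$.

## 3 Related Work

**Data Mixture Optimization.** DoReMi [2], DoGE [3] and TANDEM [1] learn mixtures with proxy models, while Aioli [4] adapts them during training. The guarantees in [1, 6] concern the bi-level objective, which evaluates a mixture at convergence. The zero-gap results of [1, 5] rule out a better endpoint but do not bound the acceleration. Rukhovich et al. [7] study how the order of non-commuting domains affects training. Recent analyses of data schedules treat two domains under structural assumptions, such as orthogonal supports [8] or a prescribed spectral model [9].

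**Mixtures and Scaling Exponents.** In the model of Hashimoto [10], the mixture changes only the prefactor of the scaling law. Medvedev et al. [11] obtain a better exponent in a memorization model with many components. Wu et al. [12] obtain better statistical rates for one target domain by adding an auxiliary domain with a heavier spectrum. Our validation loss instead weighs all domains equally. Zhang and Du [13] argue that bounded static reweighting preserves the spectral exponent, and that an oracle which keeps renormalizing the spectral tail accelerates learning. The spectrum alone does not settle our question: the gains in Theorem 2 and Proposition 2 occur although every mixture has covariance at most $MH$. We know of no earlier tight bound for arbitrary schedules over non-commuting, conflicting domains on generic targets.

**Techniques.** Lemmas 1 and 2 are versions of the classical energy and covariance bounds for least-squares SGD [14–16]. Simultaneous block tridiagonalization is known in operator theory [17]. Encoding a trajectory through a corrected observer is the idea behind estimation entropy [18], and our expansion of short products is a discrete Chen–Fliess series [19]. Proposition 2 is in the spirit of machine teaching [20].

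## 4 Analyses

The authors of [1] ask what finer or deliberately designed domain splits would change. Our results address both questions within the model.

**The Effect of the Number of Domains.** On generic targets, $M=\varepsilon^{-o(1)}$ domains cannot change the exponent, while polynomially many can. For $M=\varepsilon^{-\rho}$ with $\rho>0$ small, Theorems 1 and 2 give a largest speedup of $\varepsilon^{-\sqrt{(\kappa-1)\rho}+O(\rho)}$.

**The Effect of a Designed Split.** By a union bound, the limit in Theorem 1 persists if the instance is chosen after seeing $\theta$ from a fixed list of $\exp(\frac c2\varepsilon^{-1/(a\kappa)})$ candidates that satisfy the assumptions with common constants. To escape the limit, a split must therefore carry polynomially many bits about the target. With that information, two domains suffice, so genericity cannot be dropped.

**Proposition 2.** Let $n=\infty$. For every small $\varepsilon$ and every sign pattern, there is a two-domain instance, depending on both, that satisfies the power laws and Assumption 2 and has $T_{\rm unif}(\varepsilon)/T_{\rm static}(\varepsilon)\ge c\,\varepsilon^{-1/2}$.

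## 5 Conclusion

In zero-gap power-law regression with a generic target, a fixed number of domains and negligible gradient noise, uniform mixing has the optimal scaling exponent. This is a finite-budget counterpart of TANDEM's Proposition 1. Uniform mixing need not be optimal up to a constant, or even a polylogarithmic factor. For $M\to\infty$ with $M=\varepsilon^{-o(1)}$, the largest gain is $\exp((1+o(1))\sqrt{(\kappa-1)\log M\log(1/\varepsilon)})$, and it requires changing the mixture during training.

## A Preliminaries and the Uniform Baseline

Let $d=\lfloor c'\varepsilon^{-1/(a\kappa)}\rfloor$ and $I=\{d+1,\dots,2d\}$. By Assumption 1, we can fix $c'$ so small that
$$\min_{i\in I}\lambda_i\,\|\theta_I\|^2>16\,\varepsilon. \tag{2}$$
Then $\|\theta_I\|^2\asymp\varepsilon d^\kappa\to\infty$ and $\|\theta_{>d}\|_H^2\le C\varepsilon$. Assumption 3 gives $d^{1-\kappa}/n\le C\varepsilon^{1+\chi}$. We often use $\mathcal D_m\le M\mathcal D$, which implies $H_m\preceq MH$. The recursion (1) is linear in the labels once the features and step sizes are given.

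**Lemma 1 (Energy).** Run (1) from any $w_0$ with any labels. Let $\overline{r_s^2}$ and $\overline{y_s^2}$ be the batch means of the squared residuals and squared labels. For every $t$,
$$\|w_t\|^2+\tfrac12\sum_{s<t}\eta_s\overline{r_s^2}\le\|w_0\|^2+2\sum_{s<t}\overline{y_s^2}.$$

*Proof.* For one example with residual $r=\langle w,x\rangle-y$,
$$\|w-\eta rx\|^2\le\|w\|^2-2\eta r(r+y)+\eta r^2\le\|w\|^2-\tfrac12\eta r^2+2y^2 .$$
Average over the batch using convexity, and sum over $s$. ∎

**Lemma 2 (Variance).** Suppose the sampling laws $Q_s$ and the step sizes are deterministic. Let $\bar w_s=\mathbb Ew_s$, which follows the exact-gradient recursion. Suppose
$$\mathbb E_{Q_s}[(\langle\bar w_s,x\rangle-y)^2xx^\top]\preceq\sigma^2\,\mathbb E_{Q_s}[xx^\top]\quad\text{for all }s.$$
Then $\operatorname{Cov}(w_s)\preceq(\sigma^2/n)\,\mathrm{Id}$. Suppose also that the last $t$ steps have step size $1$ and use one law, whose second moment is $H'=\operatorname{diag}(\lambda_i')$ with $\lambda'_i\asymp i^{-\kappa}$. Then the average $\hat w$ of the last $t$ iterates satisfies
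$$\mathbb E\|\hat w-\mathbb E\hat w\|_H^2\le C\sigma^2t^{1/\kappa-1}/n .$$

*Proof.* Put $\delta_s=w_s-\bar w_s$. Then $\delta_{s+1}=(\mathrm{Id}-\eta_s\hat H_s)\delta_s-\eta_su_s$, where $\hat H_s$ is the batch second moment and $u_s$ is the centered batch gradient at $\bar w_s$. Cross terms vanish, because $\delta_s$ is centered and independent of the batch. We have $(\mathrm{Id}-\eta_s\hat H_s)^2\preceq\mathrm{Id}-\eta_s\hat H_s$ and $\operatorname{Cov}(u_s)\preceq\sigma^2\mathbb E\hat H_s/n$. The first claim follows by induction.

In the last $t$ steps, $\delta_{s+1}=(\mathrm{Id}-H')\delta_s+\zeta_s$ with martingale differences $\zeta_s$. The first claim and $\|x\|\le1$ give $\mathbb E\zeta_{s,i}^2\le2\sigma^2\lambda_i'/n$. In coordinate $i$ of the average, the initial $\delta$ and each $\zeta_s$ have coefficient at most $\min\{1,1/(t\lambda_i')\}$. The variance of that coordinate is therefore at most $3\min\{1,1/(t\lambda'_i)\}\sigma^2/n$. Multiply by $\lambda_i$ and sum. ∎

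**Proof of Proposition 1.** Write $w_s=b_s+z_s$, where $b$ is trained on the labels $\langle\theta,x\rangle$ and $z$ on the labels $\xi$. Let $k=\lceil t^{1/\kappa}\rceil$. The sequence $b_s-\theta_{\le k}$ follows (1) with labels $\langle\theta_{>k},x\rangle$. By Lemma 1,
$$\mathbb E\max_{s\le t}\|b_s\|^2+\sum_{s\le t}\eta_s\,\mathbb E\,\mathcal E(b_s)\le C\big(\|\theta_{\le k}\|^2+t\|\theta_{>k}\|_H^2\big)\le Ct^{1-a}.$$
The process $z$ is centered, and Lemma 2 applies to it with $\sigma=1$.

With step size $1$ and plain averaging, we get $\mathbb E\,\mathcal E(\hat w)\le Ct^{-a}+Ct^{1/\kappa-1}/n$. Assumption 3 and Markov's inequality give the upper bound.

For the lower bound, let $v=\theta_I/\|\theta_I\|$ and $t\le cd^\kappa$. Then $\mathbb E\langle v,\hat w\rangle^2\le Ct^{1-a}+2\le\|\theta_I\|^2/16$ for small $c$. With probability at least $3/4$ we thus have $\langle v,\theta-\hat w\rangle\ge\|\theta_I\|/2$, and (2) gives $\mathcal E(\hat w)>\varepsilon$. ∎

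## B Proof of the Speed Limits

### B.1 Reduction to Counting Subspaces

**Lemma 3 (A generic target avoids few subspaces).** There is $c_0>0$ with the following property. Let $\mathcal V$ be a family of at most $e^{c_0d}$ subspaces, each of dimension at most $c_0d$, that depends on the signs only through $\theta_{\le d}$. With probability at least $1-e^{-c_0d}$, every $w$ within distance $\|\theta_I\|/4$ of a member of $\mathcal V$ has $\mathcal E(w)>\varepsilon$.

*Proof.* Condition on $\theta_{\le d}$ and fix $V\in\mathcal V$. Let $\Pi$ project onto the restriction of $V$ to the coordinates $I$. Let $B=\max_{i\in I}|\theta_i|$, so that $\|\theta_I\|^2\ge c_1dB^2$. For a standard Gaussian vector $g$,
$$\mathbb E\,e^{\|\Pi\theta_I\|^2/(4B^2)}=\mathbb E\,e^{\langle\Pi g,\theta_I\rangle/(\sqrt2B)}\le\mathbb E\,e^{\|\Pi g\|^2/4}\le2^{c_0d/2}.$$
Hence $\|\Pi\theta_I\|^2\ge\|\theta_I\|^2/2$ has probability at most $2^{c_0d/2}e^{-c_1d/8}$. Take a union bound over $\mathcal V$, with $c_0$ small. Outside the exceptional event, every $w$ as in the statement has $\|w_I-\theta_I\|\ge(1/\sqrt2-1/4)\|\theta_I\|$. Now apply (2). ∎

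Fix a policy with $t$ steps. Shorter runs can be padded with zero step sizes. From now on write $w_s=b_s+z_s$, where $b$ has the labels $\langle\theta_{>d},x\rangle$ and $z$ has the labels $y'=\langle\theta_{\le d},x\rangle+\xi$. With $g_m=\mathbb E_m[y'x]$,
$$z_{s+1}=z_s-\eta_s\sum_m\alpha_{s,m}(H_mz_s-g_m)+\zeta_s, \tag{3}$$
where the $\zeta_s$ are martingale differences. Neither $H_m$ nor $g_m$ depends on $\theta_{>d}$.

**Lemma 4 (Negligible terms).** Let $M^2d_0^{1-\kappa}/n\le\varepsilon$. Let $W$ be a closed subspace, fixed before training and orthogonal to $e_1,\dots,e_{d_0}$. Let $0\preceq A_s\preceq\mathrm{Id}$ be predictable operators on $W$, and define
$$v_0=0,\qquad v_{s+1}=(\mathrm{Id}-A_s)v_s+P_W\zeta_s .$$
Put $Z=C\sqrt{Mt}$ with $C$ large. With probability at least $3/4$, for all $s\le t$,
$$\|z_s\|\le Z,\qquad\|b_s\|\le\sqrt\varepsilon Z,\qquad\|v_s\|\le\sqrt\varepsilon Z. \tag{4}$$

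*Proof.* Lemma 1 gives $\mathbb E\max_s\|z_s\|^2\le CMt$ and $\mathbb E\max_s\|b_s\|^2\le CMt\varepsilon$. For the residuals $r$ of $z$, it also gives $\mathbb E\sum_s\eta_s\overline{r_s^2}\le CMt$.

By Assumption 2 and Cauchy–Schwarz, $\mathbb E_m[r^2x_i^2]\le C(1+\mathbb E_mr^2)M\lambda_i$. Summing over $i>d_0$ and over $s$,
$$\sum_{s<t}\mathbb E\|P_W\zeta_s\|^2\le CM^2t\,d_0^{1-\kappa}/n\le Ct\varepsilon .$$
Given the past, the expected increase of $\|v_s\|^2$ is at most the expectation of $\|P_W\zeta_s\|^2$. Stopping when $\|v_s\|^2$ first exceeds $\varepsilon Z^2$ shows that this has probability at most $Ct/Z^2$. Markov's inequality handles $z$ and $b$. ∎

If $t\le Cd^\kappa/(M\Lambda^\kappa)$, then $Z\le d^{\kappa/2}$ and $\sqrt\varepsilon Z=o(\|\theta_I\|)$. Distance to a subspace is convex. So, to prove that no policy of a given class succeeds in such a number $t$ of steps, it suffices to establish:

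> **(∗)** There is a family $\mathcal V$ as in Lemma 3, independent of the policy, such that on the event (4) the whole trajectory $(z_s)_{s\le t}$ lies within $O(\sqrt\varepsilon Z+1)$ of one member of $\mathcal V$.

### B.2 Proof of Theorem 1

Let $C_\lambda=\sup_i\lambda_ii^\kappa$, and set
$$h=\Big\lceil\sqrt{\tfrac{\Lambda}{(\kappa-1)\log M}}\Big\rceil,\qquad d_0=\Big\lceil\frac{d}{\Lambda^3M^h}\Big\rceil,\qquad\mu_j=C_\lambda M(d_0M^j)^{-\kappa},\qquad t=\Big\lfloor\frac{M^{h-2\kappa}}{8\mu_0}\Big\rfloor .$$
Since $M\le\varepsilon^{-c}$, choosing $c$ small makes $M^h$ at most any prescribed positive power of $d$. We use this repeatedly. It gives $h\ge2$, $d_0\ge M$, $t\ge\sqrt d\ge M^h$ and the hypothesis of Lemma 4. Also,
$$t\asymp d^\kappa\Lambda^{-3\kappa}M^{-(\kappa-1)h-2\kappa-1}\ge c\,\varepsilon^{-1/a}(M\Lambda)^{-3\kappa}e^{-\sqrt{(\kappa-1)\Lambda\log M}} .$$
By Proposition 1, it remains to prove (∗) for this $t$.

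**Step 1: a common tridiagonal form.** Define
$$U_0=\operatorname{span}\{e_1,\dots,e_{d_0},g_1,\dots,g_M\},$$
$$U_{j+1}=U_j+\sum_mH_mU_j+\operatorname{span}\{e_i:i\le d_0M^{j+1}\}.$$
Let $W_0=U_0$, let $W_j=U_j\ominus U_{j-1}$ for $1\le j\le h$, and let $W_{h+1}=U_h^\perp$. Write $P_j$ for the projection onto $W_j$.

Because $H_mU_{j-1}\subset U_j$, we have $\dim W_{j+1}\le M\dim W_j+d_0M^{j+1}$ for $j<h$. Therefore
$$\dim W_j\le(j+2)\,d_0M^j\qquad(j\le h). \tag{5}$$
The same inclusion and the symmetry of $H_m$ give $P_jH_mP_{j'}=0$ when $|j-j'|\ge2$. Vectors in $U_{j-2}^\perp$ are supported on $i>d_0M^{j-2}$, and $H_m\preceq MH$. Hence
$$\|P_jH_mP_{j'}\|\le\mu_{j-2}\qquad(j\ge2,\ j'\ge j-1). \tag{6}$$

Take $W=U_1^\perp$, $G_m=P_WH_mP_W$ and $A_s=\eta_s\sum_m\alpha_{s,m}G_m$, so that $\|A_s\|\le\mu_0$. Let $v$ be as in Lemma 4, and work on the event (4). By (3), the vector $p_s=P_Wz_s-v_s$ satisfies
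$$p_{s+1}=(\mathrm{Id}-A_s)p_s+f_s,\qquad f_s=-\eta_s\sum_m\alpha_{s,m}P_2H_mP_1z_s .$$
Here $f_s\in W_2$, $\|f_s\|\le\mu_0Z$ and $\|p_s\|\le2Z$.

**Step 2: the synchronized twin.** For $2\le j\le h$, fix a $1$-net of the ball of radius $2Z$ in $W_j$, with at most $\exp(C\Lambda\dim W_j)$ points. Put $\ell_j=\lceil tM^{j-h}\rceil$ for $2\le j\le h+1$.

The twin starts at $\hat p_0=0$ and follows $\hat p_{s+1}=(\mathrm{Id}-A_s)\hat p_s$. At each positive multiple of $\ell_j$ below $t$, its block $j$ is replaced by the net point nearest to $P_jp_s$. Block $j\le h$ is thus synchronized at most $M^{h-j}$ times, and block $h+1$ never.

For $2\le j\le h+1$, let $E_j$ be the largest value of $\|P_j(p_s-\hat p_s)\|$, before or after synchronization. Put $E_1=Z$ and $E_{h+2}=0$. By (6),
$$E_j\le1+\omega_j(E_{j-1}+E_j+E_{j+1}),\qquad\omega_j:=\ell_j\mu_{j-2}\le\tfrac14M^{-(\kappa-1)j}.$$
Downward induction gives $E_j\le4+2\omega_jE_{j-1}$. Indeed, if $E_{j+1}\le4+E_j/2$, the last display yields $\frac58E_j\le2+\omega_jE_{j-1}$. Consequently
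$$E_{h+1}\le8+Z\prod_{j=2}^{h+1}2\omega_j\le8+ZM^{-(\kappa-1)h^2/2}\le8+\sqrt\varepsilon Z. \tag{7}$$
The same recursion gives $\|\hat p_s\|\le3Z+8h\le d^\kappa$.

**Step 3: a short description of the twin.** The twin still depends on the entire schedule. To compress it, cut $[0,t]$ at all synchronization times and at all multiples of $\ell=\lceil t/\sqrt d\rceil$. This creates at most $2\sqrt d$ windows, and $\ell\mu_0\le d^{-1/4}$.

Let $k=\lceil4\kappa+4\rceil$. Let $\mathcal P$ be the linear span of all products of at most $k$ of the $G_m$, including the identity. Then $\dim\mathcal P\le2M^k\le d^{1/4}$.

Consider any product of at most $\ell$ factors $\mathrm{Id}-A_s$, under any schedule. Its terms of degree $r$ have total norm at most $(\ell\mu_0)^r/r!$. So the product is a contraction lying within $\delta=d^{-\kappa-1}$ of $\mathcal P$. By the volume bound in $\mathcal P$, the set of all such products has a $4\delta$-net $\mathcal N$ consisting of contractions, with $\log|\mathcal N|\le Cd^{1/4}\Lambda$.

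The *code* of a run lists all synchronization values and, for each window, an element of $\mathcal N$ within $4\delta$ of that window's product. By (5) and $h^2\le C\Lambda$, the logarithm of the number of codes is at most
$$C\Lambda\sum_{j=2}^hM^{h-j}(j+2)d_0M^j+Cd^{3/4}\Lambda\le Cd/\Lambda .$$

From the code alone, construct $\tilde p$ at the start of each window by applying the listed operators and synchronizations. A synchronization does not increase $\|\hat p-\tilde p\|$, and a window increases it by at most $4\delta d^\kappa$. It therefore stays below $1$. Throughout a window starting at $s_0$, the twin is then within distance $2$ of the subspace $\mathcal P\tilde p_{s_0}$.

**Step 4: the subspaces.** To each code assign
$$V=U_h+\sum_{\text{windows}}\mathcal P\tilde p_{s_0}.$$
By (5), $\dim V\le Cd/\Lambda^2+2d^{3/4}\le c_0d$. These subspaces depend on the signs only through the $g_m$. Now decompose
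$$z_s=P_{U_1}z_s+v_s+\hat p_s+(p_s-\hat p_s).$$
All blocks of the last term other than block $h+1$ lie in $U_h$. By (4) and (7), $\operatorname{dist}(z_s,V)\le2\sqrt\varepsilon Z+10$. This proves (∗).

For the almost-sure statement, apply Borel–Cantelli along $\varepsilon=2^{-j}$. The exceptional sets do not depend on $n$. Rounding a small $\varepsilon$ up to a power of two preserves Assumption 3 with $\chi/2$ in place of $\chi$. Finally, $T_{\rm online}\le T_{\rm unif}$. ∎

### B.3 Proof of Theorem 3

Let $k=\lceil2\kappa\log_2d\rceil$ and $d_0=\lceil c_2d/\Lambda\rceil$, where $c_2$ is so small that $(k+2)(d_0+1)\le c_0d$. Put
$$t=\lfloor d_0^\kappa/(2C_\lambda M)\rfloor\asymp\varepsilon^{-1/a}/(M\Lambda^\kappa).$$
Take a $d^{-2\kappa}$-net of the simplex in $\ell^1$, with at most $e^{CM\Lambda}\le e^{c_0d}$ points. For a net point $\alpha'$, let $H'=\sum_m\alpha'_mH_m$ and
$$U_0=\operatorname{span}\Big\{e_1,\dots,e_{d_0},\sum_m\alpha_m'g_m\Big\},\qquad U_{j+1}=U_j+H'U_j .$$
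Let $\mathcal V$ consist of the spaces $U_{k+1}$, one for each net point. Each has dimension at most $(k+2)(d_0+1)$.

Given a static policy, take the net point nearest to its mixture. Put $W=U_0^\perp$ and $G=P_WH'P_W$, so that $t\|G\|\le1/2$. Apply Lemma 4 with $A_s=\eta_sG$. On the event (4), $p_s=P_Wz_s-v_s$ satisfies
$$p_{s+1}=(\mathrm{Id}-\eta_sG)p_s+f_s+f_s'.$$
Here $f_s=-\eta_sP_WH'P_{U_0}z_s$ lies in $U_1$ and has norm at most $Z$. The error from rounding the mixture satisfies $\|f'_s\|\le Cd^{-2\kappa}Z$.

Every product of at most $t$ factors $\mathrm{Id}-\eta_sG$ is within $2^{-k}$ of a polynomial of degree $k$ in $G$. Such a polynomial maps $U_1$ into $U_{k+1}$. Hence
$$\operatorname{dist}(z_s,U_{k+1})\le\|v_s\|+CtZd^{-2\kappa}\le\sqrt\varepsilon Z+1 .$$
This proves (∗) for static policies. ∎

## C Proof of Theorem 2

### C.1 The Instance

Set
$$N=\lfloor M/16\rfloor,\qquad\nu=N^{(1-\kappa)/2},\qquad r_j=\tfrac14N^{-\kappa j},\qquad\beta=(101N+1)N^{-\kappa}.$$
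Note that $\nu^2r_j=Nr_{j+1}$. In this appendix $\delta=10^{-3}$, and $M_0$ is so large that $\beta\le\delta$.

Identify the coordinates with the nonempty words over $\{1,\dots,N\}$, listed by length. A word of length $j$ lies on *level* $j$, and its index satisfies $N^{j-1}\le i\le2N^j$. The children of $p$ are the words $p\ell$. The empty word $\varnothing$ is the root. It is not a coordinate, and we set $e_\varnothing=0$.

Let the $g_p$ be independent random signs. For each parity $\pi\in\{0,1\}$, each letter $\ell$ and each $\varsigma,u\in\{\pm1\}$, define a *relay domain* by
$$x=\sum_{|p|\equiv\pi\ (\mathrm{mod}\ 2)}\sqrt{r_{|p|}}\;g_p\,(e_p-\varsigma\nu e_{p\ell}),\qquad\xi=-u\sqrt{r_0}\,g_\varnothing\mathbf 1\{\pi=0\}.$$
The other $M-8N\ge M/2$ domains are *plain*: $\xi=0$ and $x_i=(i^{-\kappa}/\sum_kk^{-\kappa})^{1/2}g_i$. Take $\theta_i^2=i^{\kappa-1-a\kappa}$.

We check the assumptions. In a relay domain the summands have disjoint supports, so $\|x\|^2\le2\sum_jN^jr_j\le1$. Linear forms in random signs have kurtosis at most $3$. Averaging over $u$ gives $\mathbb E_{\mathcal D}[\xi x]=0$, and averaging over $\varsigma$ makes $H$ diagonal. On level $j$, the relay domains add $8Nr_j/M\le Ci^{-\kappa}$ to $\lambda_i$. Thus $\lambda_i\asymp i^{-\kappa}$ uniformly in $M$.

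### C.2 Control of the Mean Iterate

Define the rescaled errors $\tau_p=\nu^{|p|}(\mathbb Ew-\theta)_p$. A *relay step* $(\pi,\ell)$ with *input* $u\in[-1,1]$ has step size $1$ and puts weights $(1\pm u)/2$ on the two domains $(\pi,\ell,+1,\pm1)$. For every $p$ on a level $j\equiv\pi$, it acts by
$$\tau_p\leftarrow\tau_p-r_j(\tau_p-\tau_{p\ell}),\qquad\tau_{p\ell}\leftarrow\tau_{p\ell}+Nr_{j+1}(\tau_p-\tau_{p\ell}). \tag{8}$$
The updates are simultaneous, and the root is held at $\tau_\varnothing=u$.

A *pattern* is a finite sequence of pairs $(\pi,\ell)$. It is *balanced* if all letters occur equally often. For a fixed pattern, (8) is linear in the initial state and the inputs, so we allow real inputs for now. We use two facts.

- **Maximum principle.** Each new value is a convex combination of the old value and a neighbor's value. With zero inputs, $\|\tau\|_\infty$ does not increase.
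- **Drift bound.** In a balanced pattern of length $T$, a node on level $l\ge2$ meets its parent at most $T/N$ times, at rate $Nr_l$. It meets a child at most $T$ times, at rate $r_l$. While levels $\ge l-1$ stay bounded by $X$, the node therefore moves by at most $4Tr_lX$.

Let $\Pi_1$ consist of $\lfloor\delta/(Nr_1)\rfloor$ copies of $(0,\ell)$ for each letter in turn. Given $\Pi_j$, of length $T_j$, and an integer $R_j\ge1$, define $\Pi_{j+1}$ as follows:

1. Repeat $R_j$ times: for each letter $\ell$, run $\Pi_j$ (a *call*), and then run $100T_j$ copies of $(j\bmod2,\ell)$ (a *transfer*).
2. Run $\Pi_j$ once more.

All these patterns are balanced, and $T_{j+1}=(101NR_j+1)T_j$. Put $q_j=T_jr_j$ and $\Gamma_j=\prod_{l\le j}(q_l/8)$.

**Lemma 5 (Exact control).** Suppose $q_1,\dots,q_j\le\delta$. Prescribe values $y$ on levels $1,\dots,j$, with $\|y\|_\infty\le Y$. There are inputs of size at most $Y/\Gamma_j$ under which $\Pi_j$, started from zero, ends with $\tau=y$ on those levels. Throughout the run, levels $\ge j$ are bounded by $3Y$.

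*Proof.* For $j=1$, a constant input $u$ moves a node on level $1$ monotonically to a multiple of $u$. The multiplier is at least $1-e^{-q_1}\ge q_1/2$. Deeper levels remain zero.

Assume the claim for $j$. Linearity and the maximum principle give the following consequence. From any state with $\|\tau\|_\infty\le X$, one call can bring levels $1,\dots,j$ to any values bounded by $X$. Its inputs are at most $2X/\Gamma_j$, and levels $\ge j$ stay within $7X$.

Now prescribe $y$ on levels $1,\dots,j+1$. Put
$$\gamma=100R_jT_jNr_{j+1},\qquad X=Y/\gamma,$$
so that $\gamma\le q_{j+1}\le2\gamma$. Before a transfer with letter $\ell$, let the call set $\tau_p=y_{p\ell}/\gamma$ on level $j$, and zero on the earlier levels. Transfers use input zero. The last call sets levels $1,\dots,j$ to $y$.

We check that every call starts with $\|\tau\|_\infty\le X$. As long as this has held, levels $\ge j$ have stayed within $7X$. By the drift bound, levels $\ge j+1$ have then stayed within $28\delta X$. So each call ends with $\|\tau\|_\infty\le X$, and the next transfer preserves this bound.

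A node $p\ell$ on level $j+1$ changes in three ways.

- *Its own transfers.* Their rates sum to $\gamma$. During them, $|\tau_p-y_{p\ell}/\gamma|\le200q_jX\le200\delta X$ and $|\tau_{p\ell}|\le28\delta X$. They contribute $y_{p\ell}$, up to an error of $0.228\,Y$.
- *Meetings with its parent during calls.* There are at most $2R_jT_j$ of these, each contributing at most $8XNr_{j+1}$. The total is at most $0.16\,Y$.
- *Meetings with its children.* These contribute at most $56\delta Xq_{j+1}\le0.112\,Y$.

Level $j+1$ thus ends within $Y/2$ of its prescribed values and never exceeds $3Y/2$. Deeper levels start at zero and average only with levels $\ge j+1$, so they never exceed $3Y/2$ either. The inputs are at most $2Y/(\gamma\Gamma_j)$.

Apply the same construction to the remaining error, then to its error, and so on. The pattern is always the same, so we may add the input sequences. The sum converges geometrically and attains $y$ exactly. It keeps levels $\ge j+1$ within $3Y$, and its inputs are at most $4Y/(\gamma\Gamma_j)\le Y/\Gamma_{j+1}$. ∎

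### C.3 The Policy

**Parameters.** For a large constant $C_1$, let
$$K=\Big\lceil\frac{\log(C_1/\varepsilon)}{a\kappa\log N}\Big\rceil\le\frac{C\Lambda}{\log M}.$$
For a large constant $C_2$, let $h$ be the largest integer with
$$(h+1)^2\log(1/\beta)\le\Lambda-C_2K. \tag{9}$$
We have $\log(1/\beta)=(\kappa-1)\log M-O(1)$. For $M_0$ large and $c$ small, it follows that $1\le h<K$ and
$$\Big(1-\frac C{\log M}\Big)\sqrt{(\kappa-1)\Lambda\log M}-C\log M\le h\log\frac1\beta\le\sqrt{(\kappa-1)\Lambda\log M}. \tag{10}$$

For $j<K-h$, take the largest $R_j$ for which $q_{j+1}\le\delta$. The choice $R_j=1$ is feasible, and increasing $R_j$ by one at most doubles $q_{j+1}$. Thus $q_j\in[\delta/2,\delta]$ for $j\le K-h$. For the last $h$ levels take $R_j=1$, so that $q_{j+1}=\beta q_j$. Writing $T=T_K=4q_KN^{\kappa K}$, we obtain
$$\Gamma_K\ge(\delta/16)^K\beta^{h(h+1)/2},\qquad c\,\beta^h\varepsilon^{-1/a}\le T\le CN^\kappa\beta^h\varepsilon^{-1/a}. \tag{11}$$
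The policy has three phases of $T$ steps each.

**Phase 1.** Train on a plain domain. Initially $|\tau_i|\le Ci^{-a\kappa/2}$, and this phase multiplies $\tau_i$ by a factor between $0$ and $\exp(-cTi^{-\kappa})$. Afterwards,
$$\|\tau\|_\infty\le Y:=CT^{-a/2}\le C\beta^{-h/2}\sqrt\varepsilon .$$
By (9) and (11), $Y\le\Gamma_K$ when $C_2$ is large.

**Phase 2.** Run $\Pi_K$. With zero inputs, the final state would be bounded by $Y$. Lemma 5 supplies inputs in $[-1,1]$ that cancel this state exactly on levels $1,\dots,K$.

Levels $\ge K$ stay within $4Y$. By the drift bound, a node on level $l>K$ moves by at most $16q_KYN^{-\kappa(l-K)}$. The sum of $\lambda_i\nu^{-2l}$ over level $l$ is at most $CN^{\kappa-1}$. Hence, at the end of this phase,
$$\mathcal E(\mathbb Ew)\le C\sum_{i>N^K}\lambda_i\theta_i^2+Cq_K^2Y^2\le CN^{-a\kappa K}\le\varepsilon/4,$$
where the last inequality fixes $C_1$.

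**Phase 3.** Train on a plain domain and output the average $\hat w$ of these $T$ iterates. Every coordinate of the mean error shrinks, so $\mathcal E(\mathbb E\hat w)\le\varepsilon/4$.

**Sampling noise.** In a relay domain used by the policy, the mean squared residual at the mean iterate is
$$\frac14\sum_{j\equiv\pi}N^{-j}\sum_{|p|=j}(\tau_p-\tau_{p\ell})^2,\qquad\tau_\varnothing=\pm1 .$$
During Phase 2, $\|\tau\|_\infty\le1$ by the maximum principle. On a level $l>K$ we also have $|\tau_i|\le CN^{-a\kappa(l-1)/2}+16N^{-\kappa(l-K)}$. So this residual is at most $CK$. In Phases 1 and 3 the mean squared residual is at most $C$.

Within each domain, the residual and the features are linear in random signs. Cauchy–Schwarz and the kurtosis bound therefore verify the hypothesis of Lemma 2 with $\sigma^2=CK$. By (10) and (11), $T\ge c\,\varepsilon^{-1/a+\sqrt{\kappa c}}$. For small $c$, Assumption 3 then gives
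$$\mathbb E\|\hat w-\mathbb E\hat w\|_H^2\le CKT^{1/\kappa-1}/n\le\varepsilon/4 .$$
So $\mathbb E\,\mathcal E(\hat w)\le\varepsilon/2$, and Markov's inequality gives $T_{\rm online}(\varepsilon)\le3T$. Combining (10), (11) and Proposition 1 proves the theorem. ∎

## D Proof of Proposition 2

Give both domains the plain features $x_i=\sqrt{\lambda_i}\,g_i$ of Appendix C.1, with $\xi=\varphi(x)$ in the first and $\xi=-\varphi(x)$ in the second. Choose $k\asymp\varepsilon^{-1/(a\kappa)}$ with $\|\theta_{>k}\|_H^2\le\varepsilon$. Define
$$\Delta_i=\theta_i\,\frac{(1-\lambda_i)^t}{1-(1-\lambda_i)^t}\quad(i\le k),\qquad\Delta_i=0\quad(i>k).$$
Since $|\Delta_i|\le|\theta_i|/(t\lambda_i)$, we have $\|\Delta\|_H^2\le Ck^{\kappa(2-a)}/t^2\le1/3$ for some $t\le C\varepsilon^{1/2-1/a}$.

Consider the vectors $\mathbb E[\varphi\,g_{\le k}]$, where $\varphi$ ranges over functions of $g_{\le k}$ with $|\varphi|\le1$. They form a compact convex set with support function $\mathbb E|\langle v,g\rangle|\ge\|v\|/\sqrt3$. This set therefore contains the ball of radius $1/\sqrt3$, and we can choose $\varphi$ with $\mathbb E[\varphi x]=H\Delta$.

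After $t$ unit steps on the first domain, $w_{t,i}=(1-(1-\lambda_i)^t)(\theta_i+\Delta_i)$. This equals $\theta_i$ for $i\le k$, so $\mathcal E(w_t)\le\varepsilon$. Proposition 1 completes the proof. ∎

## E Limitations and Future Works

(1) The results concern linear models, squared loss and SGD with bounded step sizes. They do not cover feature learning, momentum, adaptive optimizers or the regime where gradient noise limits training. They also exclude splits in which the law of $(x,\xi)$ depends freely on the target.

(2) The law is asymptotic and its constants are large. It does not predict the numerical gain for seven domains at a practical budget. For small fixed $M$, we prove only the upper bounds.

(3) The schedule in Theorem 2 knows the target and runs on a constructed instance. It shows that the limit cannot be improved under our assumptions. Whether natural corpora contain such relays, and whether an inexpensive online method could exploit them, remains open.
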